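\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\kP}{\mathcal P}
\newcommand{\kS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\hS}{\widehat S}
\DeclareMathOperator{\atanh}{atanh}

\title{A short proof of the phase diagram\\ of the cubic mean field Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Can and Dang on the phase diagram of the mean field Ising model with three body coupling $K>0$, two body coupling $J\in\R$ and external field $h\in\R$. The third derivative of the variational pressure has a single zero, and we only ask on which side of this zero the global maximizers lie. The two possibilities define two closed sets of parameters, which meet along the graph of a continuous function of $(K,J)$. The coexistence surface is an open part of this graph, and the critical curve is the boundary of that part. No classification of stationary points is needed.
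\end{abstract}

\section{Introduction}\label{sec:introduction}

The equilibrium phases of a mean field Ising model are the global maximizers of a function of one real variable. With pair interactions alone, spin flip symmetry shows where two phases coexist: they do so at zero field, one on each side of the origin. A three body interaction removes this symmetry, and the coexistence field has to be constructed.

For the cubic model, Contucci, Mingione and Osabutey \cite{CMO} found the phase diagram at zero field. The case without pair interaction belongs to the $p$-spin family treated by Mukherjee, Son and Bhattacharya \cite{MSB}. Can and Dang \cite{CD} let all three parameters vary and proved Theorem~\ref{thm:main} below. Combining it with results of Can and R\"ollin \cite{CR}, they obtained limit laws for the magnetization and for maximum likelihood estimators. Up to an affine change of variables, the same maximization problem occurs for exponential random graphs. It is the case $p=2$, $q=3$ of Yin \cite[Proposition~2.1]{Yin}, who built on work of Radin and Yin \cite{RY} and found a transition surface bordered by a critical curve.

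The proofs in \cite{CMO,CD,Yin} first describe all stationary points and then decide which local maximum is highest. The purpose of this note is to prove the full theorem of Can and Dang by working with global maximizers alone.

\paragraph{The model and free energy.}
Let $(K,J,h)\in\kP=(0,\infty)\times\R^2$. A configuration $\sigma\in\{-1,+1\}^N$ with magnetization $m_N=N^{-1}\sum_i\sigma_i$ has Gibbs weight $e^{H_N(\sigma)}$, where
\[
H_N(\sigma)=N\Bigl(\frac K3m_N^3+\frac J2m_N^2+hm_N\Bigr).
\]
As $N\to\infty$, the free energy $N^{-1}\log\sum_\sigma e^{H_N(\sigma)}$ tends to the maximum over $[-1,1]$ of the variational pressure
\begin{equation}\label{eq:phi}
\phi_{K,J,h}(m)=\frac K3m^3+\frac J2m^2+hm
-\frac{1-m}2\log\frac{1-m}2-\frac{1+m}2\log\frac{1+m}2,
\end{equation}
where $0\log0=0$; see \cite{Ellis}. We say that a global maximizer is \emph{$2k$-regular} when the first derivative of $\phi_{K,J,h}$ that does not vanish there has order $2k$ and is negative.

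\paragraph{Main result: the full phase diagram.}
For $K>0$ put
\begin{equation}\label{eq:tau}
\tau(K)=\min_{-1<m<1}\Bigl\{\frac1{1-m^2}-2Km\Bigr\},
\end{equation}
and let the \emph{critical curve} be
\begin{equation}\label{eq:gamma}
\gamma=\left\{\left(\frac{t}{(1-t^2)^2},\ \frac{1-3t^2}{(1-t^2)^2},\
\atanh(t)-\frac{t-2t^3}{(1-t^2)^2}\right):0<t<1\right\}.
\end{equation}

\begin{theorem}[Can and Dang {\cite[Theorem~1.1]{CD}}]\label{thm:main}
For every $K>0$ and $J>\tau(K)$ there is exactly one field $h=S(K,J)$ for which $\phi_{K,J,h}$ has more than one global maximizer. The function $S$ is smooth. Let
\[
\kS=\{(K,J,S(K,J)):K>0,\ J>\tau(K)\}
\]
be its graph, the coexistence surface. Then the following hold.
\begin{enumerate}
\item[(a)] On $\kS$, the function $\phi_{K,J,h}$ has exactly two global maximizers, and each is $2$-regular.
\item[(b)] On $\gamma$, it has exactly one global maximizer, and this is $4$-regular.
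\item[(c)] On $\kP\setminus(\kS\cup\gamma)$, it has exactly one global maximizer, and this is $2$-regular.
\end{enumerate}
Finally, $\kS\cup\gamma$ is the closure of $\kS$ in $\kP$.
\end{theorem}

\paragraph{Proof strategy and organization.}
The third derivative of $\phi_{K,J,h}$ vanishes at one point $t$, which depends only on $K$. We let $t$ play the part that the origin plays in the symmetric model. By Rolle's theorem, $t$ separates any two global maximizers (Section~\ref{sec:regularity}). The global maximizers move to the right as $h$ grows, so there is exactly one field $\hS(K,J)$ at which they pass from one side of $t$ to the other. The key point is that $\hS$ is defined and continuous for \emph{all} $K>0$ and $J\in\R$, whether or not phases coexist. For $J>\tau(K)$ the maximizer jumps over $t$, and this gives $\kS$ (Section~\ref{sec:surface}). For $J=\tau(K)$ it passes through $t$, and this gives $\gamma$ (Section~\ref{sec:critical}). Thus $\kS$ and $\gamma$ lie on one continuous graph, and the closure statement follows at once.

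By comparison, the proof in \cite[Section~2]{CD} locates the inflection points of $\phi_{K,J,h}$ and the two fields at which a local maximum appears or disappears. It sorts the stationary points into six cases, extends the height difference of the local maxima continuously to those two fields, and obtains the closure from two limiting arguments. None of these steps is used here. In exchange, we say nothing about local maxima that are not global; they do not enter the theorem.

The point $t$, its position between competing maxima, and the computation of $\gamma$ already appear in \cite{Yin,CD}. As in \cite{CMO,CD}, smoothness comes from the implicit function theorem. The stability of maximizers under limits and their monotonicity in a linear parameter are standard (see \cite{Berge} and \cite{Topkis}), and we include the short proofs. Biskup, Chayes and Crawford \cite{BCC} used compactness in a similar way to prove continuity of the transition field of the mean field Potts model. Our contribution is to derive the whole diagram from the function $\hS$.

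\paragraph{Notation.}
We write $\phi$ for $\phi_{K,J,h}$, or $\phi_h$ when only $h$ varies. From now on, \emph{maximizer} always means global maximizer on $[-1,1]$.

\section{The phase diagram}\label{sec:phase}

\subsection{The separating point and regularity}\label{sec:regularity}

On $(-1,1)$ we have
\begin{align*}
\phi'(m)&=Km^2+Jm+h-\atanh(m), & \phi''(m)&=2Km+J-\frac1{1-m^2},\\
\phi'''(m)&=2K-\frac{2m}{(1-m^2)^2}, & \phi^{(4)}(m)&=-\frac{2(1+3m^2)}{(1-m^2)^3}<0.
\end{align*}
Maximizers exist by compactness. They are interior points, because $\phi'(m)\to\mp\infty$ as $m\to\pm1$, and so they satisfy
\begin{equation}\label{eq:stat}
m=\tanh(Km^2+Jm+h).
\end{equation}

The map $m\mapsto m/(1-m^2)^2$ is an odd increasing homeomorphism from $(-1,1)$ onto $\R$. Hence $\phi'''$ has exactly one zero $t=t(K)$, and $K\mapsto t(K)$ is a homeomorphism from $(0,\infty)$ onto $(0,1)$. Since $\phi'''$ changes sign from positive to negative at $t$, the minimum in \eqref{eq:tau} is attained only at $t$. Thus $\tau$ is continuous, and
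\begin{equation}\label{eq:peak}
\phi''(m)<\phi''(t)=J-\tau(K)\qquad\text{for all }m\in(-1,1)\setminus\{t\}.
\end{equation}
Solving $\phi'''(t)=0$, $\phi''(t)=0$ and $\phi'(t)=0$ in turn for $K$, $J$ and $h$ gives the three coordinates in \eqref{eq:gamma}. So $\gamma$ has exactly one point for each $K>0$, and
\begin{equation}\label{eq:crit}
\gamma=\{(K,J,h)\in\kP:\ \phi'(t)=\phi''(t)=0\}.
\end{equation}

\begin{lemma}\label{lem:sep}
Let $(K,J,h)\in\kP$.
\begin{enumerate}
\item[(i)] If $m_1<m_2$ are maximizers, then $m_1<t<m_2$ and $J>\tau(K)$. In particular, each of $[-1,t]$ and $[t,1]$ contains at most one maximizer.
\item[(ii)] If $(K,J,h)\notin\gamma$, then every maximizer is $2$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The derivative $\phi'$ vanishes at $m_1$, at $m_2$ and, as $\phi(m_1)=\phi(m_2)$, at a point between them. By Rolle's theorem, $\phi''$ has two zeros in $(m_1,m_2)$, and $\phi'''$ has a zero strictly between those two. This last zero is $t$. Applying \eqref{eq:peak} at either zero of $\phi''$ gives $J>\tau(K)$.

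(ii) A maximizer $m$ has $\phi'(m)=0$ and $\phi''(m)\le0$. If $\phi''(m)=0$, then maximality and Taylor's formula force $\phi'''(m)=0$. Hence $m=t$, and $(K,J,h)\in\gamma$ by \eqref{eq:crit}.
\end{proof}

\subsection{The coexistence surface}\label{sec:surface}

The parameter space is the union of the two sets
\begin{align*}
A_-&=\{(K,J,h)\in\kP:\ \phi\text{ has a maximizer in }[-1,t]\},\\
A_+&=\{(K,J,h)\in\kP:\ \phi\text{ has a maximizer in }[t,1]\}.
\end{align*}
Along a convergent sequence of parameters, \emph{any limit of maximizers $x_n$ is a maximizer for the limiting parameters}. To see this, pass to the limit in $\phi_{K_n,J_n,h_n}(x_n)\ge\phi_{K_n,J_n,h_n}(x)$ for each $x\in[-1,1]$. Since $[-1,1]$ is compact and $t(K)$ is continuous, it follows that $A_-$ and $A_+$ are closed in $\kP$.

\begin{proposition}\label{prop:graph}
There is a continuous function $\hS:(0,\infty)\times\R\to\R$ such that
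\begin{equation}\label{eq:sides}
A_-=\{h\le\hS(K,J)\},\qquad A_+=\{h\ge\hS(K,J)\}.
\end{equation}
In particular, $A_-\cap A_+$ is the graph of $\hS$.
\end{proposition}

\begin{proof}
Fix $(K,J)$. By \eqref{eq:stat}, the maximizers tend to $\pm1$ as $h\to\pm\infty$, so both $A_-$ and $A_+$ meet the line $\{(K,J)\}\times\R$. These closed sets cover the line, which is connected. Hence they share a point $(K,J,s)$.

Now let $h<h'$, and let $m$ and $m'$ maximize $\phi_h$ and $\phi_{h'}$ respectively. Adding the inequalities $\phi_h(m)\ge\phi_h(m')$ and $\phi_{h'}(m')\ge\phi_{h'}(m)$ gives
\[
(h'-h)(m'-m)\ge0.
\]
Also $m\ne m'$, because \eqref{eq:stat} determines $h$ from $m$. Therefore $m<m'$.

Comparing with the maximizers at the field $s$, we see that all maximizers are greater than $t$ when $h>s$, and all are less than $t$ when $h<s$. This proves \eqref{eq:sides} with $\hS(K,J)=s$. For each $c\in\R$, the sets $\{\hS\ge c\}$ and $\{\hS\le c\}$ are the slices of $A_-$ and $A_+$ at $h=c$. They are therefore closed, and so $\hS$ is continuous.
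\end{proof}

\begin{proposition}\label{prop:coex}
Let $(K,J,h)\in\kP$. If $J>\tau(K)$ and $h=\hS(K,J)$, then $\phi$ has exactly two maximizers, both $2$-regular. In all other cases it has exactly one. The function $\hS$ is smooth on the open set $\{K>0,\ J>\tau(K)\}$.
\end{proposition}

\begin{proof}
If there is more than one maximizer, Lemma~\ref{lem:sep}(i) gives $J>\tau(K)$ and $(K,J,h)\in A_-\cap A_+$, that is, $h=\hS(K,J)$. Conversely, suppose that these two conditions hold. Then $\phi''(t)>0$, so $t$ is not a maximizer and $(K,J,h)\notin\gamma$. Membership in $A_-\cap A_+$ thus provides maximizers $m_1<t<m_2$. By Lemma~\ref{lem:sep}, there are no others and both are $2$-regular.

These two maximizers are continuous functions of $(K,J)$ on $\{J>\tau(K)\}$. Indeed, let $(K_n,J_n)\to(K,J)$ in this set. Since $\hS$ and $t$ are continuous, every limit point of $m_1(K_n,J_n)$ is a maximizer of $\phi_{K,J,\hS(K,J)}$ in $[-1,t]$, and so equals $m_1(K,J)$. The same argument applies to $m_2$.

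Thus $(m_1,m_2,h)$ with $h=\hS(K,J)$ is a continuous solution of the smooth system
\[
\phi'(m_1)=0,\qquad\phi'(m_2)=0,\qquad\phi(m_2)-\phi(m_1)=0.
\]
At this solution, the Jacobian matrix with respect to $(m_1,m_2,h)$ is
\[
\begin{pmatrix}
\phi''(m_1)&0&1\\
0&\phi''(m_2)&1\\
0&0&m_2-m_1
\end{pmatrix},
\]
which is invertible. By the implicit function theorem, the system has a locally unique solution that is smooth in $(K,J)$. Our solution is continuous, so it coincides locally with that one.
\end{proof}

\subsection{The critical curve and the end of the proof}\label{sec:critical}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be the restriction of $\hS$ to $\{J>\tau(K)\}$. Proposition~\ref{prop:coex} gives the assertions about $S$ and part (a). Together with Lemma~\ref{lem:sep}(ii), it also gives (c).

For (b), take $K>0$, $J=\tau(K)$ and $h=\hS(K,J)$. The maximizer is unique by Lemma~\ref{lem:sep}(i). It lies in both $[-1,t]$ and $[t,1]$ by Proposition~\ref{prop:graph}, so it equals $t$. Using \eqref{eq:peak}, we get
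\[
\phi'(t)=\phi''(t)=\phi'''(t)=0>\phi^{(4)}(t).
\]
Hence $t$ is $4$-regular and, by \eqref{eq:crit}, $(K,J,h)$ is the one point of $\gamma$ with first coordinate $K$. This proves (b), and it shows that $\gamma$ is the graph of $\hS$ over $\{J=\tau(K)\}$.

Consequently, $\kS\cup\gamma$ is the graph of $\hS$ over $\{J\ge\tau(K)\}$. It is closed in $\kP$, because $\hS$ and $\tau$ are continuous. Each point of $\gamma$ is the limit of $(K,J,\hS(K,J))\in\kS$ as $J\downarrow\tau(K)$. So $\kS\cup\gamma$ is the closure of $\kS$ in $\kP$.
\end{proof}

\end{document}
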